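# Saddle Traps for Stable Opponent Shaping in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

LookAhead and Stable Opponent Shaping (SOS) locally avoid each strict saddle of a differentiable game once the learning rate is small enough. We determine how far this guarantee can be improved. Take a constant learning rate $\alpha\le 1/4$ and a saddle whose game Hessian has norm at most one and an eigenvalue with real part at most $-\gamma$. With $d\ge2$ parameters, the worst-case threshold for avoidance is $\alpha=\Theta(\gamma)^{d-1}$, already in quadratic two-player zero-sum games. Extragradient needs only $\alpha<\gamma$. We then characterise the compact sets $E$ of learning rates at which a *single* saddle, of unrestricted dimension, can attract both algorithms. Up to absolute constants, the largest possible $\gamma$ is the probability that planar Brownian motion from the origin reaches the unit circle before $E$. In particular, one saddle with constant $\gamma$ defeats any given finite grid of learning rates. On the other hand, the rates that fail at a given saddle have logarithmic length at most $2\log(4/\gamma)$ in every dimension, which is sharp up to an additive constant. Drawing the learning rate at random therefore gives a dimension-free guarantee.

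## 1 Introduction

**Problem Setting.** A learning algorithm for differentiable games should approach good fixed points and move away from bad ones. Simultaneous gradient descent moves away from strict saddles, but it also spirals away from the equilibrium of the zero-sum game $xy$. Letcher et al. (2019a) showed that anticipating the opponents' updates repairs this. Both LookAhead (Zhang & Lesser, 2010) and their own algorithm SOS converge locally to nondegenerate stable fixed points, and both locally avoid strict saddles.

The second guarantee is proved by continuity of eigenvalues, so it applies below a learning rate that depends on the saddle in an unspecified way. Anticipation changes the linearised dynamics by a term of order $\alpha$. One might therefore expect that $\alpha$ only needs to be small compared with the instability of the saddle. We show that this is false, and find what is true instead.

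**Related Work.** For a single loss, gradient descent avoids strict saddles at every learning rate below the inverse smoothness constant (Lee et al., 2016). Mazumdar et al. (2020) extend this to simultaneous gradient descent in games, and Muşat & Boumal (2026) treat time-varying iterations. Daskalakis & Panageas (2018) show that optimistic gradient descent avoids the fixed points at which its own linearisation is unstable. The results closest to ours are the avoidance theorems for LookAhead and SOS (Letcher et al., 2019a) and for Symplectic Gradient Adjustment (SGA) (Balduzzi et al., 2018; Letcher et al., 2019b). These require sufficiently small hyperparameters, and we know of no published worst-case bound on how small.

Several other failures are known. Gradient methods can converge to non-Nash points that are stable for the gradient flow (Adolphs et al., 2019; Mazumdar et al., 2019), but such points are not strict saddles. Letcher (2021) and Hsieh et al. (2021) construct cycles that obstruct global convergence. The former also observes that large hyperparameters can make a strict maximum attracting. Fiez & Ratliff (2020) compute stability thresholds for timescale separation in a given game.

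Our tools come from spectral theory. The sensitivity of eigenvalues of non-normal matrices is classical (Elsner, 1985; Trefethen & Embree, 2005), as is Kakutani's use of weighted shifts with a few small weights (see Halmos, 1982). Vesentini (1968) proved that the spectral radius of an analytic family is log-subharmonic, and Słodkowski (1981) studied which spectra such families can have. We need bounded finite-dimensional examples in which the perturbation is dictated by the game itself.

**Contribution.** We first construct a zero-sum *relay game* in which avoiding a strict saddle requires a learning rate exponentially small in the dimension, and prove a bound with the same exponent for all games. The construction also applies to LOLA, Competitive Gradient Descent and alternating gradient descent. For a natural class of anticipating rules, convergence in the game $xy$ already forces this exponential dependence.

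The relay game is tuned to one learning rate, so one could hope to escape it by trying several. Our main theorem says exactly how much this helps. The instability that can be hidden from all rates in a set $E$ is proportional to a harmonic measure determined by $E$. The upper bound comes from letting the learning rate be complex. The lower bound comes from *ring games*, which encode a polynomial in the learning rate into a zero-sum game. We deduce sharp guarantees for randomly drawn learning rates.

## 2 Background

### 2.1 Differentiable games

There are $n$ players with joint parameters $\theta=(\theta^1,\dots,\theta^n)\in\mathbb R^d$. Player $i$ controls $\theta^i$ and has a $C^3$ loss $L^i(\theta)$. Write $\xi=(\nabla_1L^1,\dots,\nabla_nL^n)$ for the simultaneous gradient and $H=\nabla\xi$ for the game Hessian. Split $H=H_d+H_o$ into its diagonal and off-diagonal blocks.

A *quadratic zero-sum game* has two players and $L^1=-L^2=f$ for a quadratic form $f$. In this case $\xi=H\theta$, and $H_d,H_o$ are the symmetric and antisymmetric parts of $H$.

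Matrix norms are spectral norms, $\rho$ is the spectral radius, and
$$s(M)=\max\{-\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }M\}.$$

**Definition 1.** A *fixed point* is a point $\bar\theta$ with $\xi(\bar\theta)=0$. It is a *strict saddle of depth* $\gamma$ if $\gamma=s(H(\bar\theta))>0$. It is *normalised* if $\|H(\bar\theta)\|\le1$.

Normalisation only fixes the scale of the losses. It gives $\gamma\le1$ and $\|H_o\|\le2$. Throughout, **saddles are normalised, gradients are exact, and all players use one constant learning rate $\alpha\in(0,1/4]$.** In a two-player zero-sum game a strict saddle is never a local Nash equilibrium, because $H_d\succeq0$ would imply $s(H)\le0$.

### 2.2 LookAhead and SOS

Let $\xi_0=(I-\alpha H_o)\xi$, and let $\chi$ be the shaping term with blocks $\chi_i=\sum_{j\ne i}H_{ji}^\top\nabla_jL^i$. Consider the update
$$\theta\leftarrow\theta-\alpha(\xi_0-p\alpha\chi).$$
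The choice $p=0$ is LookAhead, and $p=1$ is LOLA (Foerster et al., 2018) in the form used by Letcher et al. (2019a). SOS has hyperparameters $h_1,h_2\in(0,1)$ and takes $p=\min\{p_1,p_2\}$, where

- $p_1=\min\{1,\,h_1\|\xi_0\|^2/\langle\alpha\chi,\xi_0\rangle\}$ if $\langle\chi,\xi_0\rangle>0$, and $p_1=1$ otherwise;
- $p_2=\|\xi\|^2$ if $\|\xi\|<h_2$, and $p_2=1$ otherwise.

Our results hold for all $h_1,h_2$.

**Definition 2.** An algorithm *locally avoids* $\bar\theta$ if $\bar\theta$ has a neighbourhood $U$ such that the initial points whose iterates stay in $U$ form a null set. A learning rate is *unsafe* for $\bar\theta$ if LookAhead or SOS fails to locally avoid it. The point $\bar\theta$ *traps* an algorithm if it is asymptotically stable for that algorithm.

These notions are controlled by the matrix
$$G(\alpha)=(I-\alpha H_o)H,\qquad\text{evaluated at }\bar\theta.$$

**Proposition 1** (Appendix A). If $s(G(\alpha))>0$, then LookAhead and SOS locally avoid $\bar\theta$. If $\rho(I-\alpha G(\alpha))<1$, then $\bar\theta$ traps both. In the latter case, if the game is quadratic, $\bar\theta$ is its only fixed point and LookAhead converges to it from every initial point.

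**Example 1.** Let $f=\frac12xy-\frac\gamma2(x^2-y^2)$ with $\gamma=\alpha/16$. The origin is a strict saddle of depth $\gamma$. The eigenvalues of $I-\alpha G(\alpha)$ are
$$\left(1-\tfrac{\alpha^2}4\mp\tfrac{i\alpha}2\right)+\alpha\gamma\left(1\mp\tfrac{i\alpha}2\right).$$
Their modulus is at most $1-3\alpha^2/32+9\alpha^2/128<1$, so the origin is a trap.

For extragradient, no saddle is much worse than this one. Its Jacobian is $I-\alpha H+\alpha^2H^2$, which has an eigenvalue with real part at least $1+\alpha\gamma-\alpha^2$. It therefore locally avoids the saddle whenever $\alpha<\gamma$, in any dimension. This argument fails for LookAhead because $H_o$ need not commute with $H$.

## 3 Method

Both of our constructions pass a signal around a loop. Most links amplify the signal, while a few have strength of order $\alpha$. The total gain exceeds one, which makes the fixed point a strict saddle. Anticipation then cancels the weak links and removes the instability.

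### 3.1 The relay game

Every real Toeplitz matrix $W$ is the Hessian of a quadratic zero-sum game. To see this, let $\Sigma$ reverse the order of the coordinates. Then $\Sigma W\Sigma=W^\top$, so $\Sigma W$ is symmetric. Give player 1 the $+1$ eigenspace of $\Sigma$ and player 2 the $-1$ eigenspace, each with orthonormal coordinates, and put $f=\frac12\theta^\top\Sigma W\theta$. Then $\xi=\Sigma\nabla f=W\theta$.

For $d\ge3$ and small $m>0$, define
$$N=\sum_{j<d}e_{j+1}e_j^\top,\qquad Z=e_1e_d^\top,\qquad P=mI-N,\qquad a=(4m)^{d-1},$$
$$W=P-2Z^\top+\tfrac a2(ZP+PZ).\tag{1}$$
This matrix is Toeplitz and has norm at most $4$. The *relay game* has Hessian $H=W/4$.

Here $P$ is the amplifying chain, and the last term is a weak link from the end of the chain to its start. The term $-2Z^\top$ has little effect on the spectrum of $W$. However, it places a copy of $Z$ in $W_o$, and this copy cancels the weak link when $\alpha=4a$.

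### 3.2 Ring games

To trap many learning rates we need many weak links, each cancelled exactly at a prescribed rate. We use games of the form
$$f(x,y)=\tfrac12x^*Sx+\operatorname{Re}(x^*Jy)-\tfrac12y^*Sy,\tag{2}$$
where $S$ is Hermitian and $J$ is real antisymmetric. Each player controls the real and imaginary parts of a complex vector.

The coordinates are grouped into *cells*, arranged in a ring. Fix $m=1/4$ and $b=1/8$. An *amplifier* has two coordinates, and its blocks of $S$ and $J$ are
$$S_{\rm amp}=\begin{pmatrix}m&b\\b&m\end{pmatrix},\qquad J_{\rm amp}=0.$$
A *gate* with parameter $a\in(0,1]$ has four coordinates, with blocks
$$S_a=\begin{pmatrix}m&b&ab&0\\b&m&am-1&0\\ab&am-1&m&b\\0&0&b&m\end{pmatrix},\qquad J_a=e_3e_2^\top-e_2e_3^\top.$$
If $l$ is the last coordinate of a cell and $k$ is the first coordinate of the next, set $S_{kl}=S_{lk}=1$ and $J_{kl}=-J_{lk}=1$. All other entries are zero. Finally, in one amplifier we multiply the lower off-diagonal entry by a phase $e^{i\psi}$ and the upper one by $e^{-i\psi}$.

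The matrix $J$ pairs each coordinate with exactly one other, so $J^2=-I$. Absolute row sums give $\|S\|\le3/2$. Hence $\|H\|\le5/2$ however long the ring is, and a constant rescaling normalises the game.

The gate is designed so that its gain under LookAhead contains the exact factor $a-\alpha$. With gates $a_1,\dots,a_k$, the gain around the ring contains the polynomial $\prod_j(a_j-\alpha)$.

## 4 Theoretical Results

Below, $c$ and $C$ denote positive absolute constants. Upper bounds on the depth hold in all games, with any number of players. Every trap we construct is the only fixed point of a quadratic zero-sum game, and LookAhead converges to it from every initial point. Full proofs are in Appendices B to E.

### 4.1 A single learning rate

**Theorem 2.** Let $d\ge2$ and $\alpha\in(0,1/4]$.

1. If $\alpha$ is unsafe for a normalised strict saddle in a game with at most $d$ parameters, then its depth is at most $5\alpha^{1/(d-1)}$.
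2. Some quadratic zero-sum game with at most $d$ parameters has a normalised strict saddle of depth at least $c\,\alpha^{1/(d-1)}$ that traps LookAhead and SOS at rate $\alpha$.

To avoid all saddles of depth at least $\gamma$, it is thus sufficient that $\alpha<(\gamma/5)^{d-1}$ and necessary that $\alpha<(\gamma/c)^{d-1}$. The relay game tolerates errors of order $\alpha^2$, so it applies to other algorithms too.

**Corollary 3.** Suppose that in normalised quadratic zero-sum games an algorithm has the form $\theta\leftarrow(I-\alpha\tilde G)\theta$, where for small $\alpha$ the matrix $\tilde G$ is similar to
$$H-\tau\alpha H_oH+\beta\alpha H^2+O(\alpha^2).$$
Here $\tau>0$, $\beta\in\mathbb R$ and the error bound are independent of the game. Then there are $c',\alpha'>0$ such that, for all $d\ge3$ and $0<\alpha\le\alpha'$, the algorithm is trapped by a strict saddle of depth at least $c'\alpha^{1/(d-1)}$ in such a game with at most $d$ parameters. This applies to:

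- LOLA, Competitive Gradient Descent (Schäfer & Anandkumar, 2019) and alternating gradient descent;
- SGA and Consensus Optimisation (Mescheder et al., 2017), with adjustment weight fixed at $+\alpha$;
- every rule $\theta\leftarrow\theta-\alpha\varphi(\alpha H_o)\xi$, with $\varphi$ real analytic near $0$ and $\varphi(0)=1$, that converges in the zero-sum game $xy$ for all small $\alpha$.

The last item shows that no other such function of $H_o$ can keep convergence and remove the exponential dependence.

### 4.2 Sets of learning rates

Regard a nonempty compact set $E\subset(0,1/4]$ as a subset of the complex plane. Define the harmonic measure
$$\omega(E)=\mathbb P\big(\text{planar Brownian motion from }0\text{ reaches }|z|=1\text{ before }E\big).$$

**Theorem 4.** Let $E\subset(0,1/4]$ be nonempty and compact.

1. If every $\alpha\in E$ is unsafe for a normalised strict saddle, then its depth is at most $3\,\omega(E)$.
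2. Some quadratic zero-sum game, with dimension depending on $E$, has a normalised strict saddle of depth at least $c\,\omega(E)$ that traps LookAhead and SOS at every $\alpha\in E$. If $E$ is finite, then $C\sum_{\alpha\in E}\log(1/\alpha)$ parameters suffice.

The first part holds because $s(G(\alpha))$ is subharmonic in the complex variable $\alpha$. It equals the depth at $0$ and is non-positive on $E$. For the second part we place gates at the zeros of a polynomial that is much smaller on $E$ than at $0$.

Theorem 2 shows that unsafe rates can be extremely small. The next result shows that there cannot be many of them.

**Theorem 5.** The unsafe rates of a normalised strict saddle of depth $\gamma$ lie in a compact set $B\subset(0,1/4]$ with
$$\int_B\frac{d\alpha}\alpha\le2\log\frac4\gamma.$$
Conversely, for every sufficiently small $\gamma>0$, some quadratic zero-sum game has a normalised strict saddle of depth at least $\gamma$ that traps LookAhead and SOS at all $\alpha\in[C\gamma^2,1/4]$.

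## 5 Examples and Discussion

### 5.1 Choosing the learning rate

**Grids and intervals.** Appendix C evaluates $\omega$ for intervals. For $0<x\le1/8$, Theorem 4 then gives the following.

| Learning rates $E$ | Greatest depth of a saddle trapping all of $E$ |
|---|---|
| any finite set | $\Theta(1)$ |
| $[x,2x]$ | $\Theta(1/\log(1/x))$ |
| $[x,1/4]$ | $\Theta(\sqrt x)$ |

For extragradient, the depth of such a saddle is at most $\min E$. For LookAhead and SOS, one saddle of constant depth in $O(k^2)$ dimensions defeats the entire grid $10^{-1},\dots,10^{-k}$.

**Random rates.** Draw $\alpha$ once, before training, with $\log\alpha$ uniform on $[\log x,\log\frac14]$. By Theorem 5, it is unsafe for a given saddle of depth at least $\gamma$ with probability at most
$$\frac{2\log(4/\gamma)}{\log(1/(4x))}.\tag{3}$$
This does not depend on the dimension. No other distribution achieves a better exponent.

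**Corollary 6.** Fix an integer $j\ge1$ and a real $\kappa>0$, and let $\gamma$ be sufficiently small.

1. If $\kappa>2j$, then for each normalised saddle of depth at least $\gamma$, the log-uniform rate on $[\gamma^\kappa,1/4]$ is unsafe with probability less than $1/j$.
2. If $\kappa<2j$, then for each distribution on $[\gamma^\kappa,1/4]$, some normalised saddle of depth at least $\gamma$ traps LookAhead and SOS with probability at least $1/j$.

### 5.2 Scope

These results are consistent with the theorem of Letcher et al. (2019a), since each fixed saddle is still avoided as $\alpha\to0$. Our games are tuned to the learning rates in question. The traps persist under sufficiently small perturbations of the Hessian, but we do not claim that they are typical in applications. For SOS the convergence is local and the basin may be small. For LookAhead it is global, but may follow a large transient. The bound (3) concerns one saddle at a time.

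## 6 Conclusion

The correction that lets LookAhead and SOS converge in rotational games can also stabilise deep strict saddles, even in zero-sum games and at exponentially small learning rates. We determined the worst case up to constant factors in the depth, both for one learning rate in a given dimension and for any compact set of rates in unrestricted dimension. No fixed rate or finite grid gives dimension-free avoidance of all saddles above a small constant depth. A randomly drawn rate avoids each such saddle with a dimension-free probability.

## References

- L. Adolphs, H. Daneshmand, A. Lucchi and T. Hofmann. Local saddle point optimization: a curvature exploitation approach. *AISTATS*, 2019.
- D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls and T. Graepel. The mechanics of n-player differentiable games. *ICML*, 2018.
- A. Beurling. *Études sur un problème de majoration*. Thesis, Uppsala, 1933.
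- C. Daskalakis and I. Panageas. The limit points of (optimistic) gradient descent in min-max optimization. *NeurIPS*, 2018.
- L. Elsner. An optimal bound for the spectral variation of two matrices. *Linear Algebra Appl.*, 71, 1985.
- T. Fiez and L. Ratliff. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.
- J. Foerster, R. Chen, M. Al-Shedivat, S. Whiteson, P. Abbeel and I. Mordatch. Learning with opponent-learning awareness. *AAMAS*, 2018.
- P. Halmos. *A Hilbert Space Problem Book*. Springer, 2nd edition, 1982.
- Y.-P. Hsieh, P. Mertikopoulos and V. Cevher. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. *ICML*, 2021.
- J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.
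- A. Letcher, J. Foerster, D. Balduzzi, T. Rocktäschel and S. Whiteson. Stable opponent shaping in differentiable games. *ICLR*, 2019a.
- A. Letcher, D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls and T. Graepel. Differentiable game mechanics. *JMLR*, 20, 2019b.
- E. Mazumdar, M. Jordan and S. Sastry. On finding local Nash equilibria (and only local Nash equilibria) in zero-sum games. arXiv:1901.00838, 2019.
- E. Mazumdar, L. Ratliff and S. Sastry. On gradient-based learning in continuous games. *SIAM J. Math. Data Sci.*, 2, 2020.
- L. Mescheder, S. Nowozin and A. Geiger. The numerics of GANs. *NIPS*, 2017.
- A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
- C. Pommerenke. Über die analytische Kapazität. *Arch. Math.*, 11, 1960.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
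- F. Schäfer and A. Anandkumar. Competitive gradient descent. *NeurIPS*, 2019.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- Z. Słodkowski. Analytic set-valued functions and spectra. *Math. Ann.*, 256, 1981.
- L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.
- E. Vesentini. On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.*, 1968.
- C. Zhang and V. Lesser. Multi-agent learning with policy prediction. *AAAI*, 2010.

# Appendices

## A Linearisation

*Proof of Proposition 1.* We follow Letcher et al. (2019a), checking that their argument covers all $\alpha\le1/4$.

Near $\bar\theta$ we have $\|\alpha H_o\|\le2/3$, so $\|\xi_0\|\ge\|\xi\|/3$. Since $\chi$ is locally bounded, Cauchy–Schwarz gives $p_1\ge\min\{1,c_0\|\xi\|\}$ for some $c_0>0$. Hence $p=\|\xi\|^2$ near $\bar\theta$. Both $p$ and $\nabla p$ vanish at $\bar\theta$, so LookAhead and SOS are $C^1$ near $\bar\theta$ and share the Jacobian $I-\alpha G(\alpha)$ there. It is invertible because $\|\alpha G(\alpha)\|\le3/8$.

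If $s(G(\alpha))>0$, the Jacobian has an eigenvalue of modulus greater than one. For a $C^1$ local diffeomorphism with such a fixed point, all points whose iterates stay in a small neighbourhood lie in a $C^1$ submanifold of positive codimension (Shub, 1987, Theorem III.7). This proves local avoidance.

If the Jacobian has spectral radius less than one, the update is a contraction near $\bar\theta$ in a suitable norm, so $\bar\theta$ is a trap. Moreover $G(\alpha)$ is invertible, and hence so is $H$. In a quadratic game the fixed point is then unique, and LookAhead is linear in $\theta-\bar\theta$, so it converges globally. ∎

## B Proofs for a Single Learning Rate

*Proof of Theorem 2(1).* We refine the determinant argument of Elsner (1985). Write $G=G(\alpha)$. Let $Hv=\lambda v$ with $\|v\|=1$ and $\operatorname{Re}\lambda=-\gamma$. Then $(G-\lambda I)v=-\alpha\lambda H_ov$. So the least singular value of $G-\lambda I$ is at most $2\alpha|\lambda|$, and the others are at most $5/2$. In dimension $d$ this gives
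$$|\det(G-\lambda I)|\le2\alpha|\lambda|(5/2)^{d-1}.$$

As $\alpha$ is unsafe, each eigenvalue $\mu$ of $G$ has $\operatorname{Re}\mu\ge0$, so $|\mu-\lambda|\ge\gamma$. As $G$ is real, some eigenvalue also has $\operatorname{Im}\mu\cdot\operatorname{Im}\lambda\le0$. For that eigenvalue $\operatorname{Re}(\mu\bar\lambda)\le0$, so $|\mu-\lambda|\ge|\lambda|$. Therefore $|\det(G-\lambda I)|\ge|\lambda|\gamma^{d-1}$.

The two bounds are incompatible when $d=1$. Otherwise they give $\gamma\le\frac52(2\alpha)^{1/(d-1)}\le5\alpha^{1/(d-1)}$. The last expression increases with $d$, so it also covers games with fewer parameters. ∎

**Lemma B.1.** There is an absolute constant $m_0\in(0,1/512]$ such that, for all $d\ge3$ and $0<m\le m_0$, the matrix (1) has two properties:

1. every eigenvalue $\mu$ of $(I-aW_o)W$ satisfies $|\mu-m|\le m/2$;
2. $W$ has a real eigenvalue less than $-m$.

*Proof.* All implied constants are independent of $d$ and $m$. The symbols $\Lambda_i$ denote lower triangular matrices of norm $O(1)$.

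*Cancellation.* Let $W_0=P-2Z^\top$, which is lower triangular. We have $W=W_0+O(a)$ and $W_o=\frac12(P-P^\top)+Z-Z^\top+O(a)$. Expanding,
$$\begin{aligned}-W_oW&=-ZP+2ZZ^\top+\tfrac12P^\top P-P^\top Z^\top-(\tfrac12P-Z^\top)W_0+O(a)\\&=-ZP-\tfrac m2N^\top+\Lambda_0+O(a).\end{aligned}$$
Let $T=I+\frac a2Z$, with inverse $I-\frac a2Z$. Conjugating any matrix $W_0+O(a)$ by $T$ adds
$$\tfrac a2(ZP-PZ)-a(ZZ^\top-Z^\top Z)+O(a^2),$$
in which the middle term is diagonal. Hence
$$TWT^{-1}=W_0+aZP+a\Lambda_1+O(a^2),$$
$$T(I-aW_o)WT^{-1}=W_0-\tfrac{am}2N^\top+a\Lambda_2+O(a^2).\tag{4}$$

*Rescaling.* Let $r=m/4$ and $D=\operatorname{diag}(1,r,\dots,r^{d-1})$. The map $X\mapsto DXD^{-1}$ multiplies entry $(i,j)$ by $r^{i-j}$. It increases any norm by a factor of at most $r^{1-d}$. For a lower triangular matrix the factor is at most $2$, as one sees by summing over diagonals. Since $ar^{1-d}=16^{d-1}$, we obtain the similarities
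$$W\sim mI-rN+16^{d-1}Z(mI-rN)+\Delta_1,\qquad(I-aW_o)W\sim mI-rN+\Delta_2,$$
where the $\Delta_i$ are real and
$$\|\Delta_i\|=O(r^{d-1}+a+a^2r^{1-d})=O\big((64m)^{d-1}\big)=O(8^{1-d}m^2).$$
The last step uses $d\ge3$ and $512m\le1$. For small $m$ we have $r+\|\Delta_i\|\le m/2$, which proves the first property.

*The negative eigenvalue.* Let $Y_0=2mI-rN$ and $Y=Y_0+\Delta_1$. Both are within $m/2$ of $2mI$. So $\det Y>0$, both inverses have norm at most $1/m$, and $\|Y^{-1}-Y_0^{-1}\|=O(8^{1-d})$. Also
$$e_d^\top(mI-rN)Y_0^{-1}e_1=e_d^\top(I-mY_0^{-1})e_1=-\frac{mr^{d-1}}{(2m)^d}=-\tfrac12\,8^{1-d}.$$
The determinant formula for a rank-one update gives
$$\frac{\det(W+mI)}{\det Y}=1+16^{d-1}e_d^\top(mI-rN)Y^{-1}e_1=1-2^{d-1}\big(\tfrac12+O(m)\big).$$
This is negative for $d\ge3$ and small $m$. Since $\det(W+tI)>0$ for large $t$, it vanishes at some $t>m$. ∎

*Proof of Theorem 2(2).* Put $\sigma=4m_0$ and $a=\alpha/4$. If $d=2$ or $a>\sigma^2$, Example 1 suffices.

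Otherwise let $k\in\{3,\dots,d\}$ be largest with $a^{1/(k-1)}\le\sigma$. Use the relay game in dimension $k$ with $m=\frac14a^{1/(k-1)}$. Then $I-\alpha G(\alpha)=I-a(I-aW_o)W$, which has spectral radius at most $1-am/2$ by Lemma B.1. The depth is at least $m/4=a^{1/(k-1)}/16$.

If $k=d$, this is at least $\alpha^{1/(d-1)}/32$. If $k<d$, maximality gives $a^{1/k}>\sigma$, so the depth is at least the constant $\sigma^2/16$. ∎

*Proof of Corollary 3.* Use the relay game with $a=\tau\alpha/4$. Then $4\tilde G$ is similar to
$$(I-aW_o)W+(\beta/\tau)\,aW_0^2+O(a^2).$$
Since $W_0^2$ is lower triangular, the extra terms are absorbed in (4). Lemma B.1 therefore holds for $4\tilde G$, with $m_0$ depending on the algorithm, and $\rho(I-\alpha\tilde G)\le1-\alpha m/8$. Choose $\alpha'$ small enough that $a\le(4m_0)^2$, and choose the dimension as above.

It remains to check the listed algorithms.

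- In zero-sum games $\chi=H_o\xi$, so LOLA has $(\tau,\beta)=(2,0)$.
- Competitive Gradient Descent uses $(I+\alpha H_o)^{-1}\xi$ and SGA uses $(I+\alpha H_o^\top)\xi$. Both have $(\tau,\beta)=(1,0)$.
- Consensus Optimisation uses $(I+\alpha H^\top)\xi$. Since $H^\top=H-2H_o$, it has $(\tau,\beta)=(2,1)$.
- For alternating descent, let $\Sigma=\operatorname{diag}(I,-I)$ in the players' coordinates. Using $\Sigma H-H\Sigma=2\Sigma H_o$,
$$\tilde G=\big(I-\tfrac\alpha2(I-\Sigma)H_o\big)H=H-\tfrac\alpha2H_oH+\tfrac\alpha4(\Sigma H\cdot H-H\cdot\Sigma H).$$
Conjugation by $I-\frac\alpha4\Sigma H$ removes the last term up to $O(\alpha^2)$, so $(\tau,\beta)=(\frac12,0)$.
- The rule given by $\varphi$ has $(\tau,\beta)=(-\varphi'(0),0)$. In the game $xy$ its update has the eigenvalue $1-i\alpha\varphi(i\alpha)$, with squared modulus $1+(1-2\tau)\alpha^2+O(\alpha^3)$. Convergence for all small $\alpha$ forces $\tau\ge\frac12$. ∎

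## C Potential Theory

We use Vesentini's theorem: if $M(z)$ is a holomorphic matrix function, then $\log\rho(M(z))$ is subharmonic (see Ransford, 1995, §6.4).

Fix a normalised saddle of depth $\gamma$ and define, for $z\in\mathbb C$,
$$u(z)=s(G(z))=\log\rho\big(e^{-G(z)}\big).$$
This function is continuous and subharmonic, with $u(0)=\gamma$. On the closed unit disc, $u\le\|G(z)\|\le3$. The set
$$B=\{\alpha\in(0,1/4]:u(\alpha)\le0\}$$
is compact because $u(0)>0$. By Proposition 1 it contains every unsafe rate.

*Proof of Theorem 4(1).* Stop a Brownian motion from $0$ when it first meets $E$ or the unit circle. By subharmonicity, $u(0)$ is at most the expected value of $u$ at the stopping point. Since $E\subset B$, this is at most $3\,\omega(E)$. ∎

*Proof of the bound in Theorem 5.* This is an estimate of the type proved by Beurling (1933). We derive it from the Ahlfors function of a subset of the line (Pommerenke, 1960). We may assume that $B$ has positive length. For $z\notin B$ put
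$$\Phi(z)=\int_B\frac{dt}{t-z},\qquad F(z)=\tanh\frac{\Phi(z)}4.$$
We have $|\operatorname{Im}\Phi|<\pi$, so $e^{\Phi/2}$ has positive real part and $|F|<1$. On the unit circle $|\Phi|\le1/3$, so $|F|\le\tan(1/12)<e^{-2}$.

The function $u+\frac32\log|F|$ is thus subharmonic on the unit disc minus $B$, with upper limit at most $0$ at every boundary point. The maximum principle gives $\tanh(\Phi(0)/4)\le e^{-2\gamma/3}$. Rearranging,
$$\int_B\frac{dt}t=\Phi(0)\le2\log\coth\frac\gamma3\le2\log\Big(1+\frac3\gamma\Big)\le2\log\frac4\gamma.\qquad∎$$

For the converse results we need the following standard facts (Ransford, 1995, Chapters 3–5). Let $E\subset(0,1/4]$ be compact with logarithmic capacity $e^{-V}$, so that $V\ge\log16$. Write $\|q\|_E=\max_E|q|$.

- If $V<\infty$, the Green function of $\mathbb C\setminus E$ with pole at infinity is $g(z)=V+\int\log|z-t|\,d\mu(t)$ for a probability measure $\mu$ on $E$. It is positive and harmonic off $E$, bounded on bounded sets, and tends to zero at every point of $E$ outside a set of capacity zero.
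- If $E$ is infinite, its Fekete polynomials $q_k$ are monic of degree $k$, have their zeros in $E$, and satisfy $\|q_k\|_E^{1/k}\to e^{-V}$. If also $V<\infty$, then $|q_k(z)|^{1/k}\to e^{g(z)-V}$ for $z\notin E$.
- If $V=\infty$, and in particular if $E$ is finite, then $\omega(E)=1$.

Suppose $V<\infty$. On the unit circle $|g-V|\le\log(4/3)\le V/8$. Writing $g(0)$ as the average of its boundary values under harmonic measure gives
$$\tfrac78\,\omega(E)\le g(0)/V\le\tfrac98\,\omega(E).\tag{5}$$
In particular $\omega(E)>0$. For an interval $E=[x,y]$ we have explicitly
$$V=\log\frac4{y-x},\qquad g(0)=\log\frac{\sqrt y+\sqrt x}{\sqrt y-\sqrt x}.\tag{6}$$

**Lemma C.1.** For every nonempty compact $E\subset(0,1/4]$ there is a nonconstant monic polynomial $q$, with all its zeros in $E$, such that $\|q\|_E\le|q(0)|^{1+\omega(E)/2}$.

*Proof.* If $E$ is finite, take $q(z)=\prod_{t\in E}(z-t)$. Otherwise take $q_k$ with $k$ large. If $V=\infty$, this works because $\|q_k\|_E^{1/k}\to0$ while $|q_k(0)|^{1/k}\ge\min E>0$. If $V<\infty$, it works because
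$$\frac1k\log\frac{|q_k(0)|}{\|q_k\|_E}\to g(0)\ge\tfrac78\,\omega(E)V,\qquad\frac1k\log\frac1{|q_k(0)|}\to V-g(0)\le V.\qquad∎$$

## D Ring Games

In this appendix $H$ and $G(\alpha)$ refer to the game (2) before normalisation. The ring has $\nu\ge2$ cells, indexed cyclically.

### D.1 Reduction to cell gains

The simultaneous gradient of (2) is $(Sx+Jy,\,Jx+Sy)$. In the coordinates $(x\pm y)/\sqrt2$,
$$G(\alpha)=(I-\alpha J)(S+J)\ \oplus\ (I+\alpha J)(S-J).$$
The second block has the same spectrum as the adjoint of the first. As a real matrix, $G(\alpha)$ therefore has as its eigenvalues those of the first block and their conjugates.

Since $(I+\alpha J)(I-\alpha J)=(1+\alpha^2)I$, the number $\mu=(1+\alpha^2)\lambda$ is an eigenvalue of the first block exactly when
$$A(\lambda,\alpha)=S-\lambda I+(1-\alpha\lambda)J$$
is singular. A null vector $z$ satisfies $(S+J)z=\lambda(I+\alpha J)z$. As $\|(I+\alpha J)z\|\ge\|z\|$, it follows that $|\lambda|\le5/2$.

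Write $\delta=\alpha\lambda$ and $\zeta=m-\lambda$. Let $A_j$ be the diagonal block of $A$ belonging to cell $j$. Define the *gain* $t_j(\lambda,\alpha)$ as $-2$ times the bottom-left entry of $A_j^{-1}$. For a gate,
$$A_j=\begin{pmatrix}\zeta&b&ab&0\\b&\zeta&am-2+\delta&0\\ab&am-\delta&\zeta&b\\0&0&b&\zeta\end{pmatrix}.$$
Deleting the first row and last column leaves the determinant $b^2(am-\delta-a\zeta)=b^2\lambda(a-\alpha)$. Hence
$$t_j=\frac{2b^2\lambda(a-\alpha)}{\det A_j}\ \text{ for a gate},\qquad t_j=\frac{2b}{\det A_j}=\frac{2b}{\zeta^2-b^2}\ \text{ for an amplifier}.\tag{7}$$
The phase multiplies one gain by $e^{i\psi}$. It changes neither $\det A_j$ nor $\|A_j^{-1}\|$.

Let $\Omega=\{\lambda:|\lambda|\le3,\ \operatorname{Re}\lambda\le1/16\}$, a compact convex set. At $a=\alpha=0$ the gate determinant is $(\zeta^2-b^2)^2$, and $\zeta^2-b^2$ has no zero in $\Omega$. By compactness there are absolute constants $\varepsilon_0>0$ and $K\ge1$ such that, for $\lambda,\lambda'\in\Omega$ and $a,\alpha\in[0,\varepsilon_0]$, every cell satisfies
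$$\|A_j^{-1}\|\le K,\qquad\frac1K\le|\det A_j|\le K,\qquad\left|\log\frac{|\det A_j(\lambda,\alpha)|}{|\det A_j(\lambda',0)|}\right|\le K(|\lambda-\lambda'|+\alpha).\tag{8}$$
Fix $0<\varepsilon\le\min\{\varepsilon_0,e^{-4}\}$ so small that, with $\eta=\log(1/\varepsilon)$,
$$700K^2\varepsilon\eta\le1.\tag{9}$$
From now on all gate parameters lie in $(0,\varepsilon]$.

**Lemma D.1.** Let $\lambda\in\Omega$ and $0\le\alpha\le\varepsilon$.

1. If $\prod_jt_j(\lambda,0)=1$, then $\lambda$ is an eigenvalue of $H$.
2. If $A(\lambda,\alpha)$ is singular, then $\prod_j|t_j(\lambda,\alpha)|\ge\exp(-40K^2\nu\alpha)$.

*Proof.* Let $z_j$ be the part of a vector $z$ in cell $j$, with first entry $u_j$ and last entry $v_j$. The equation $Az=0$ reads
$$A_jz_j=-(2-\delta)v_{j-1}e_{\rm first}-\delta u_{j+1}e_{\rm last}\qquad\text{for all }j.\tag{10}$$
When $\alpha=0$, this determines $z_j$ from $v_{j-1}$ and gives $v_j=t_jv_{j-1}$. Starting from $v_0=1$, the recursion closes up if the gains multiply to one. This proves the first part.

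Now let $z\ne0$ solve (10). We have $|\delta|\le3\alpha$, so (9) gives $12K^2|\delta|\le1$. By (8),
$$\|z_j\|\le3K|v_{j-1}|+K|\delta||u_{j+1}|.$$
We claim that $|u_j|\le6K|v_{j-1}|$ for every $j$. If this fails at $j$, the first term on the right is less than $\|z_j\|/2$. Therefore
$$\|z_j\|<2K|\delta||u_{j+1}|\le|u_{j+1}|/(6K).$$
So the claim also fails at $j+1$, and $|u_{j+1}|>|u_j|$. Going once around the ring gives a contradiction, which proves the claim.

Solving (10) for $v_j$ and using the claim at $j+1$ gives
$$(1-18K^2\alpha)|v_j|\le(1+2\alpha)|t_j||v_{j-1}|.$$
Since $18K^2\alpha\le\frac12$, this implies $|v_j|\le e^{40K^2\alpha}|t_j||v_{j-1}|$. If one $v_j$ vanished then all would, and the claim and (10) would give $z=0$. So we may multiply these inequalities over $j$ and cancel the $|v_j|$. ∎

### D.2 From polynomials to games

**Proposition D.2.** Let $q$ be a nonconstant monic polynomial with all its zeros in $(0,\varepsilon]$. Put $\ell=-\log|q(0)|$, and let $w\in(0,1]$ satisfy $w\ell\ge4$. There is a ring game with at most $13\ell$ cells such that $s(H)\ge w/(26K)$ and
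$$\rho(I-\alpha G(\alpha))<1\quad\text{whenever }0<\alpha\le\varepsilon\text{ and }|q(\alpha)|\le e^{-w\ell}|q(0)|.$$

*Proof.* We choose the gates, the amplifiers and the phase in turn, and then prove stability.

*Gates.* Note that $\ell\ge\eta$. Put
$$Q(z)=q(z)(z-\varepsilon)^{\lceil\ell/\eta\rceil},$$
and use one gate for each zero of $Q$, counted with multiplicity. Then $|Q(0)|\ge e^{-3\ell}$, so there are at most $3\ell$ gates. For $\alpha$ as in the statement,
$$\left|\frac{Q(\alpha)}{Q(0)}\right|\le\exp\Big(-w\ell-\frac{\ell\alpha}{\varepsilon\eta}\Big)\le\exp(-w\ell-700K^2\ell\alpha).\tag{11}$$
The extra zeros at $\varepsilon$ will absorb all errors of order $\alpha$.

*Amplifiers.* Put $\gamma=w/(26K)$ and $\Omega'=\{\lambda:|\lambda|\le3,\ \operatorname{Re}\lambda\le-\gamma\}$. This set contains $-1/8$. Let $\Pi_M(\lambda)$ be the product of the gains at $\alpha=0$ when $M$ amplifiers are used. Equations (7) to (9) give the following bounds at $\alpha=0$.

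- A gate with parameter $a$ has $|t_j|\le Ka<1$ on $\Omega'$. At $\lambda=-1/8$ it has $|t_j|\ge a/(256K)\ge a^2$.
- An amplifier has $|t_j|\le2b/(m^2-b^2)<6$ on $\Omega'$. It has $|t_j|=2$ at $\lambda=-1/8$, and $|t_j|<1$ at $\lambda=-3$.

Thus $\max_{\Omega'}|\Pi_0|<1$, while $|\Pi_M(-1/8)|\ge2^Me^{-6\ell}$. Choose the least $M$ with $\max_{\Omega'}|\Pi_M|\ge1$. Then $1\le M\le\lceil9\ell\rceil$, so $\nu\le13\ell$. Minimality gives
$$\max_{\Omega'}|\Pi_M|\le6.\tag{12}$$

*Phase.* Since $|\Pi_M(-3)|<1$ and $\Omega'$ is connected, some $\lambda_0\in\Omega'$ has $|\Pi_M(\lambda_0)|=1$. Choose $\psi$ so that $\Pi_M(\lambda_0)=1$. By Lemma D.1, $\lambda_0$ is an eigenvalue of $H$, so $s(H)\ge\gamma$.

*Stability.* Let $\alpha$ be as in the statement, and suppose that $\rho(I-\alpha G(\alpha))\ge1$. Then $A(\lambda,\alpha)$ is singular for some $\lambda$ with $|\lambda|\le5/2$ and $|1-\alpha(1+\alpha^2)\lambda|\ge1$. Expanding the last inequality,
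$$\operatorname{Re}\lambda\le\tfrac12\alpha(1+\alpha^2)|\lambda|^2\le4\alpha,$$
so $\lambda\in\Omega$. Define $\lambda'=-|\operatorname{Re}\lambda|-\gamma+i\operatorname{Im}\lambda$. Then
$$\lambda'\in\Omega',\qquad|\lambda|\le|\lambda'|,\qquad|\lambda-\lambda'|\le\gamma+8\alpha.$$
Compare each gain at $(\lambda,\alpha)$ with its value at $(\lambda',0)$, using (7) and (8). Together with (11) and (12), this gives
$$\begin{aligned}\prod_j|t_j(\lambda,\alpha)|&\le|\Pi_M(\lambda')|\left|\frac{Q(\alpha)}{Q(0)}\right|e^{K\nu(\gamma+9\alpha)}\\&\le6\exp\big(-\tfrac12w\ell-700K^2\ell\alpha+117K\ell\alpha\big)\\&<\exp(-520K^2\ell\alpha).\end{aligned}$$
The last step uses $6e^{-2}<1$. Since $\nu\le13\ell$, this contradicts Lemma D.1. ∎

## E Proofs for Sets of Learning Rates

*Proof of Theorem 4(2).* Take $q_0$ from Lemma C.1. Let $k$ be its degree and $\ell_0=-\log|q_0(0)|$, so that $\ell_0\ge k\log4$. Multiply its zeros by $4\varepsilon$ to obtain a monic polynomial $q$ with zeros in $(0,\varepsilon]$. Then
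$$\ell=-\log|q(0)|=\ell_0+k\log\frac1{4\varepsilon}\le\eta\ell_0.$$
With $w=\omega(E)/(2\eta)$, every $\alpha\in E$ satisfies
$$\left|\frac{q(4\varepsilon\alpha)}{q(0)}\right|=\left|\frac{q_0(\alpha)}{q_0(0)}\right|\le e^{-\omega(E)\ell_0/2}\le e^{-w\ell}.$$
Replacing $q$ by a power, and $\ell$ by the corresponding multiple, preserves the bound $e^{-w\ell}$. So we may assume $w\ell\ge4$.

Apply Proposition D.2 and multiply the losses by $4\varepsilon$. The new Hessian has norm at most $10\varepsilon\le1$. LookAhead at rate $\alpha$ in the new game is LookAhead at rate $4\varepsilon\alpha$ in the old one. By Proposition 1, the origin traps LookAhead and SOS at every $\alpha\in E$. Its depth is at least
$$\frac{4\varepsilon w}{26K}=\frac{\varepsilon}{13K\eta}\,\omega(E).$$

If $E$ is finite, use $q_0(z)=\prod_{t\in E}(z-t)$ and $w=1$. No power is needed, since $\ell\ge\eta\ge4$. Each cell contributes at most $16$ real parameters, so $d\le208\ell\le208\eta\sum_{t\in E}\log(1/t)$. ∎

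*Proof of the converse in Theorem 5.* By (5) and (6), $\omega([x,1/4])=\Theta(\sqrt x)$ for $x\le1/8$. Apply Theorem 4(2) with $x=C\gamma^2$ and $C$ sufficiently large. ∎

*Proof of Corollary 6.* With $x=\gamma^\kappa$, the bound (3) tends to $2/\kappa$ as $\gamma\to0$. This proves the first part.

For the second, cover $[\gamma^\kappa,1/4]$ by $j$ closed intervals whose endpoints have ratio $R=(4\gamma^\kappa)^{-1/j}$. For small $\gamma$ we have $R\ge2$. One of these intervals, $E$, has probability at least $1/j$. By (6) it satisfies
$$g(0)\ge2R^{-1/2}\ge2\gamma^{\kappa/(2j)},\qquad V\le\log(4\gamma^{-\kappa}).$$
Since $\kappa<2j$, inequality (5) gives $\omega(E)/\gamma\to\infty$ as $\gamma\to0$, uniformly over the distribution. For small $\gamma$, Theorem 4(2) then provides a saddle of depth at least $\gamma$ that traps both algorithms at every rate in $E$. ∎
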